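\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,booktabs,parskip,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\step}[1]{\par\medskip\textbf{#1}\ }

\title{\textbf{A Sharp Consolation Prize Threshold for Uniqueness of
Symmetric Equilibrium in the Discrete Many-Player Silent Duel}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-player silent duel, $n$ equally skilled marksmen each take one
shot, and the longest hit wins a unit prize. If nobody hits, each receives
a consolation prize $c$, where $0\leqslant c<1$. Alpern and Howard proved
that the symmetric equilibrium is unique when every firing distance is
allowed. We find exactly how far this uniqueness extends when the distance
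must come from a finite menu and tied winners share the prize. For
$n\geqslant3$, every finite menu has a unique symmetric equilibrium if and
only if $c\leqslant c_n$, where $c_n$ is an explicit algebraic number
strictly between $1/2$ and $1/2+1/(2n)$. For instance $c_3=(1+\sqrt5)/6$.
With two players the condition is $c<1/2$. For every $c$ above the
threshold, some menu of $m$ distances has at least $2m-1$ symmetric
equilibria, and for $c\geqslant1-n^{-2m}$ some menu has at least $2^m-1$.
We also decide, apart from a case of equality, whether all sufficiently
fine menus have a unique symmetric equilibrium.
\end{abstract}

\section{Introduction}

Imagine a contest in which equally able entrants each pick a task in
secret and try it once. The prize goes to whoever completes the hardest
task, and is divided if several do so. Should every attempt fail, each
entrant takes home a consolation prize. In many such contests the choice
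of task is limited. A barbell is loaded with standard plates, a bar is
raised in whole centimetres, and the sponsor of a research tournament may
post a short list of challenges.

In the language of games of timing, the entrants are marksmen in a silent
duel who may fire only from certain marked positions. We call the set of
these positions the `menu'. \citet{AH} solved the game in which all
distances are allowed. They showed that it has just one symmetric
equilibrium, for any number of players and any consolation prize
$0\leqslant c<1$. In that equilibrium the safe shot from point-blank range
is always a best reply, and this fixes the probability of missing. On a
finite menu the safe shot need not be a best reply. Since the consolation
prize rewards missing when the others miss too, a bold equilibrium and a
cautious one may then exist side by side.

Our aim is to find the exact level of the consolation prize at which this
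becomes possible. It is one half for two players, and a little more than
one half for any larger number. Below it the symmetric equilibrium is
unique on every finite menu. Above it the number of symmetric equilibria
is unbounded over menus, and two distances already suffice to give three.

The two-player constant-sum duel is treated by \citet{Karlin}. The
many-player game with no consolation prize goes back to \citet{Sakaguchi}
and \citet{HO}, and \citet{PS} admit unequal accuracies under a further
assumption. \citet{HA} solve the many-player constant-sum case. All of
these solutions use a continuum of distances. On a finite lattice,
\citet{Romanuke} studies pure solutions of the two-player zero-sum duel.
The closest earlier multiplicity result that we know is the family of
rank-one bimatrix games of \citet{vS}. As we explain after
Proposition~\ref{prop:exp}, these can be read as two-player duels with
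$c=1$. We know of no earlier determination of the range of $c$ in which
uniqueness holds for all finite menus.

\section{The model and the threshold}

There are $n\geqslant2$ players, and $0\leqslant c<1$ throughout. As in
\citet{AH}, a distance is identified with the probability of missing from
it, and shots are independent. A \emph{menu} is a set
$0\leqslant x_1<\dots<x_m<1$, and we write $r_k=1/(1-x_k)$. Those who hit
from the greatest distance share a prize of $1$. If all miss, each gets
$c$. From now on `equilibrium' means symmetric Nash equilibrium in mixed
strategies. Every finite symmetric game has one \citep{Nash}.

Suppose each player uses $x_k$ with probability $q_k$. The probability of
missing is $p=\sum q_kx_k$. Put $F_0=p$ and $F_k=F_{k-1}+q_k/r_k$, so that
$F_k$ is the probability of doing no better than a hit from $x_k$, and
$F_m=1$. Let
\[
M(s,t)=\int_0^1\bigl(s+\theta(t-s)\bigr)^{n-1}d\theta
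=\frac1n\sum_{j=0}^{n-1}s^jt^{n-1-j}.
\]
Sharing the prize is equivalent to breaking ties by independent uniform
numbers $\theta$. So the payoff from firing at $x_k$ is
\begin{equation}\label{eq:payoff}
u_k=(1-x_k)M(F_{k-1},F_k)+x_k\,cp^{n-1}.
\end{equation}
Since $(t-s)M(s,t)=(t^n-s^n)/n$, the average payoff $\sum q_ku_k$ is
\[
v(p)=\frac{1-p^n}{n}+cp^n=\frac{1+(n-1)\gamma p^n}{n},
\qquad\text{where }\gamma=\frac{nc-1}{n-1}<1 .
\]

Let $z_*$ be the unique root in $(1,\infty)$ of
\begin{equation}\label{eq:AH}
z^n=1-nc+nz,
\end{equation}
and let $p_*=1/z_*$. This is the probability of missing in the solution of
Alpern and Howard. The root $z_*$ decreases strictly with $c$, and
$v(p)-p^{n-1}$ has the sign of $p_*-p$ on $[0,1]$.

\begin{theorem}\label{thm:main}
Let $z_n>1$ be the unique positive solution of $z^{n-1}=1+(n-1)z/2$, and
let
\[
c_n=\frac{n+1-(n-1)(z_n-1)^2}{2n}.
\]
Then $c_2=1/2$, and $1/2<c_n<1/2+1/(2n)$ for $n\geqslant3$.
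\begin{enumerate}
\item[(i)] For $n\geqslant3$, every finite menu has a unique symmetric
equilibrium if and only if $c\leqslant c_n$. For $n=2$, this holds if and
only if $c<1/2$.
\item[(ii)] If $n\geqslant2$ and $c_n<c<1$, then for every $m\geqslant2$
there is a menu of $m$ distances with at least $2m-1$ symmetric
equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
We shall represent the equilibria as fixed points of a function $\Phi$ of
one variable. The main work, in Steps 3 to 6, is to bound the slope of
$\Phi$ at a fixed point for all menus at once. The critical menu turns out
to be $\{0,p_*\}$, and the examples for (ii) are perturbations of it.

Note first that $c_n$ is the value of $c$ for which $z_*=z_n$. By
\eqref{eq:AH},
\begin{equation}\label{eq:sign}
2\gamma-z_*(2-z_*)
=\frac{2z_*}{n-1}\Bigl(1+\frac{n-1}{2}z_*-z_*^{n-1}\Bigr)
\quad\text{has the sign of }c-c_n .
\end{equation}
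In particular $\gamma<1/2$ when $c\leqslant c_n$. The value of $c_2$ and
the upper bound on $c_n$ are immediate. The lower bound is proved in
Step 5.

\step{Step 1. Reduction to one variable.}
Define
\[
\beta(p)=v(p)-cp^{n-1}=(1-p)\bigl(M(p,1)-cp^{n-1}\bigr),
\qquad L_k(p)=cp^{n-1}+\beta(p)r_k .
\]
Then $\beta>0$ on $[0,1)$, and $L_k\geqslant v$. By \eqref{eq:payoff}, $q$
is an equilibrium exactly when, for all $k$,
\begin{equation}\label{eq:cond}
M(F_{k-1},F_k)\leqslant L_k(p),\quad\text{with equality if }F_{k-1}<F_k .
\end{equation}
These conditions can be solved from the top down. Let $T(t,L)=t$ if
$L\geqslant t^{n-1}$, and $T(t,L)=0$ if $L\leqslant t^{n-1}/n$. Otherwise
let $T(t,L)$ be the solution $s\in(0,t)$ of $M(s,t)=L$. For any
$p\in[0,1]$, set
\[
F_m=1,\qquad F_{k-1}=T\bigl(F_k,L_k(p)\bigr),\qquad \Phi(p)=F_0 .
\]
The function $\Phi$ is continuous in $p$ and in the distances.

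We claim that, for $0<p<1$, there is an equilibrium with miss probability
$p$ if and only if $\Phi(p)=p$, and that there is then only one. Necessity
and uniqueness follow from \eqref{eq:cond}. Conversely, if $\Phi(p)=p$,
then all the $F_k$ are positive and satisfy \eqref{eq:cond}. Put
$q_k=r_k(F_k-F_{k-1})$. Then
\[
\frac{1-p^n}{n}=\sum_k(F_k-F_{k-1})L_k
=cp^{n-1}(1-p)+\beta(p)\sum_kq_k ,
\]
so $\sum q_k=1$. This strategy hits with probability $1-p$, and is an
equilibrium by \eqref{eq:cond}.

An equilibrium with $p=0$ requires $x_1=0$ and $q_1=1$. It exists exactly
when $x_1=0$ and $r_k\geqslant n$ for all $k\geqslant2$. This is the case
whenever $\Phi(0)=0$. Indeed $L_k(0)=r_k/n$, so the recursion can reach
zero only if $r_1=1$ and $F_1=1$. By the intermediate value theorem,
\begin{equation}\label{eq:below}
\text{if }\Phi(p_1)<p_1\text{, then some equilibrium has }p<p_1 .
\end{equation}

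\step{Step 2. The case $c\leqslant1/2$.}
Here a monotonicity argument of the kind used by \citet{Rosen} is enough.
Let $q$ and $\tilde q$ be equilibria. Interpolate their sequences linearly
to obtain functions $F$ and $\tilde F$ on $[0,m]$. The payoff of
$\tilde q$ against $q$ is $\int F^{n-1}d\tilde F+c\tilde p\,p^{n-1}$. Put
$\Delta=F-\tilde F$ and $S=\sum_{j=0}^{n-2}F^j\tilde F^{n-2-j}$, which is
non-decreasing. Adding the two best-reply inequalities and integrating by
parts gives
\[
0\leqslant\int_0^mS\Delta\,d\Delta+cS(0)\Delta(0)^2
=\Bigl(c-\frac12\Bigr)S(0)\Delta(0)^2-\frac12\int_0^m\Delta^2\,dS .
\]
So $S$ is constant on each interval where $\Delta\neq0$. If $n\geqslant3$,
both $F$ and $\tilde F$ are then constant on that interval. As $\Delta$ is
continuous and $\Delta(m)=0$, we get $\Delta=0$. If $n=2$ and $c<1/2$, we
get $p=\tilde p$, and Step 1 gives $q=\tilde q$. If $n=2$ and $c=1/2$,
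uniqueness fails, because every payoff on the menu $\{0,1/2\}$ equals
$1/2$.

From now on let $c>1/2$. Then $\gamma>0$, and
\[
\delta=(1-c)/c\in(0,1).
\]

\step{Step 3. A recurrence for the slope of $\Phi$.}
For $z>0$ define
\[
a(z)=\int_0^1(1-\theta)(1-\theta+\theta z)^{n-2}d\theta,
\qquad b(z)=a(1/z),\qquad \rho(z)=\frac{a(z)}{b(z)} .
\]
The partial derivatives of $M(s,t)$ are $(n-1)s^{n-2}a(t/s)$ and
$(n-1)t^{n-2}b(t/s)$. For $z\geqslant1$ we have
$a\geqslant1/2\geqslant b$. We also have $a+b\geqslant1$, by the
inequality of the arithmetic and geometric means, because
$(1-\theta+\theta z)(1-\theta+\theta/z)\geqslant1$.

Let $p\in(0,1)$ be a fixed point. Near $p$, each $F_{k-1}$ is the smaller
of two smooth functions of $(F_k,L_k)$: one is $F_k$, and the other is the
positive solution $s$ of $M(s,F_k)=L_k$. Thus all the $F_k$ have one-sided
derivatives in $p$. Fix a side, and denote these derivatives by primes.
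Call $k$ \emph{active} if $F_{k-1}$ agrees with the second function in
value and in derivative. Otherwise call it \emph{idle}; in that case
$F_{k-1}=F_k$ and $F_{k-1}'=F_k'$.

Put $U=cp^{n-1}/\beta$. From $\beta'=-(n-1)p^{n-2}(c-\gamma p)$ and
$\beta+p^{n-1}(c-\gamma p)=(1-\gamma p^n)/n$ we obtain
\[
U'=\frac{c(n-1)p^{n-2}(1-\gamma p^n)}{n\beta^2}>0 .
\]
Define
\[
E_k=\frac{(F_k^{n-1}/\beta)'}{U'},\qquad w_k=\frac{F_k}{F_{k-1}}\geqslant1 .
\]
The product of the $w_k$ is $1/p$. At an idle level $E_k=E_{k-1}$. At an
active level we differentiate $M(F_{k-1},F_k)/\beta=U+r_k$. Since $M$ is
homogeneous of degree $n-1$, the result is
$a(w_k)E_{k-1}+b(w_k)E_k=1$, that is,
\begin{equation}\label{eq:rec}
E_k-1=-\rho(w_k)(E_{k-1}-1)-\frac{a(w_k)+b(w_k)-1}{b(w_k)} .
\end{equation}
At the bottom, $E_0=1/c+(n-1)p^{n-2}(\Phi'-1)/(\beta U')$, so
\begin{equation}\label{eq:bottom}
\Phi'(p)-1\text{ has the sign of }(E_0-1)-\delta .
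\end{equation}
At the top, $E_m=\mu(p)$, where
\begin{equation}\label{eq:mu}
\mu(p)=\frac{n(c-\gamma p)}{c(1-\gamma p^n)},\qquad
\mu'(p)=-\frac{n^2\gamma\beta(p)}{c(1-\gamma p^n)^2}.
\end{equation}
Note that $\mu(p)\geqslant\mu(1)=1/c>1$.

For $z\geqslant1$ introduce the increasing affine map
\[
f_z(D)=\rho(z)D-\frac{a(z)+b(z)-1}{b(z)}=\frac{1-a(z)(1-D)}{b(z)}-1 .
\]
Since $f_1$ is the identity, the numbers $D_k=|E_k-1|$ satisfy
\begin{equation}\label{eq:D}
D_k\geqslant f_{w_k}(D_{k-1})\quad\text{for every }k,
\qquad D_m=\mu(p)-1 .
\end{equation}

\step{Step 4. Merging levels.}
Let $\nu=2(n-2)/3$, which equals $\rho'(1)$. Suppose $n\geqslant3$, and
let $f$ be a composition of maps $f_{y_i}$, where the $y_i\geqslant1$ have
product $Z$. We claim that
\begin{equation}\label{eq:merge}
f(D)\geqslant f_Z(\delta)+(D-\delta)Z^\nu
\qquad\text{for }D\geqslant\delta,
\end{equation}
with strict inequality if two of the $y_i$ exceed $1$.

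We first bound $f(1)$. For $z,w\geqslant1$,
\[
(1-\theta+\theta/z)(1-\theta+\theta/w)\leqslant1-\theta+\theta/(zw),
\]
and both factors on the left are non-increasing in $\theta$. Chebyshev's
integral inequality for the density $2(1-\theta)$ therefore gives
$2b(z)b(w)\leqslant b(zw)$. Using $a(w)\geqslant1/2\geqslant b(z)$,
\[
1+f_w(f_z(1))=\frac{1+a(w)\bigl(1/b(z)-2\bigr)}{b(w)}
\geqslant\frac1{2b(z)b(w)}\geqslant1+f_{zw}(1).
\]
By induction, $f(1)\geqslant f_Z(1)$.

Next we bound the slope of $f$, by showing that
\begin{equation}\label{eq:rho}
\rho(z)\rho(w)<\rho(zw)\qquad\text{for }z,w>1 .
\end{equation}
The idea is the classical Ceva condition for a conic to touch the three
sides of a triangle: equality would give a conic touching the graph of
$x^n$ three times. By Taylor's formula,
\begin{equation}\label{eq:taylor}
B_s(x):=x^n-s^n-ns^{n-1}(x-s)=n(n-1)(x-s)^2s^{n-2}a(x/s).
\end{equation}
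Taking $s=1$, $t=z$ and $u=zw$, we find
\[
\frac{\rho(z)\rho(w)}{\rho(zw)}
=\frac{B_s(t)B_t(u)B_u(s)}{B_t(s)B_u(t)B_s(u)} .
\]
Suppose this ratio is $1$. Then there are positive multiples $P,Q,R$ of
$B_s,B_t,B_u$ with $Q(s)=R(s)$, $R(t)=P(t)$ and $P(u)=Q(u)$. The
polynomial
\[
C=P^2+Q^2+R^2-2PQ-2QR-2RP=(Q-R)^2+P(P-2Q-2R)
\]
has a double zero at $s$, and likewise at $t$ and $u$. It is a combination
of the six monomials $1,x,x^2,x^n,x^{n+1},x^{2n}$, so Descartes' rule of
signs forces $C=0$. These monomials are distinct because $n\geqslant3$.
Hence $(P+Q-R)^2=4PQ$ holds when $P,Q,R$ are regarded as linear forms in
three independent variables, standing for $1$, $x$ and $x^n$. By unique
factorisation $P$ and $Q$ are proportional, contradicting $P(s)=0<Q(s)$.

So the ratio is never $1$ on the connected set $z,w>1$. As
$\rho(z)\sim z^{n-2}/(n-1)$ for large $z$, the ratio tends to $1/(n-1)<1$
when $z,w\to\infty$. This proves \eqref{eq:rho}.

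It follows that $\rho(z)\geqslant\rho(z^{1/j})^j$ for $z\geqslant1$ and
all $j$. Letting $j\to\infty$ gives $\rho(z)\geqslant z^\nu$. The slope
$\lambda=\prod\rho(y_i)$ of $f$ thus lies in $[Z^\nu,\rho(Z)]$, and is
less than $\rho(Z)$ if two of the $y_i$ exceed $1$. Now \eqref{eq:merge}
follows from $f(D)=f(1)-(1-\delta)\lambda+(D-\delta)\lambda$.

\step{Step 5. A single level.}
Let $0<p<1$ and $z=1/p$, and abbreviate $a=a(z)$ and $b=b(z)$. Put
\[
e=(n-1)(z-1)a,\qquad N=M(1,z),\qquad h=(1-c)a/e .
\]
Then $N=1+e$ by \eqref{eq:taylor}, and $N=a+bz^{n-1}$ by Euler's identity
for homogeneous functions. Also
\[
c-\gamma p=(1-p)(c+h),\qquad (1-\gamma p^n)/n=(1-p)p^{n-1}(N+h).
\]
Thus $b\mu=(N-a)(c+h)/\bigl(c(N+h)\bigr)$. Substituting this in
$b\bigl(\mu-1-f_z(\delta)\bigr)=b\mu-1+(2c-1)a/c$ gives
\begin{equation}\label{eq:single}
\frac{bce(N+h)}{a}\bigl(\mu(p)-1-f_z(\delta)\bigr)
=(2c-1)e^2-(1-c)^2(2a-1).
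\end{equation}
At $z=z_*$, equations \eqref{eq:AH} and \eqref{eq:taylor} give
$e=(1-c)/(z_*-1)$. Hence, for any $c<1$,
\begin{equation}\label{eq:atstar}
(2c-1)e^2-(1-c)^2(2a-1)=e^2\bigl(2\gamma-z_*(2-z_*)\bigr)
\qquad\text{at }z=z_* .
\end{equation}
Let $n\geqslant3$. Then $2a>1$, so putting $c=c_n$ in \eqref{eq:atstar}
and using \eqref{eq:sign} shows that $c_n>1/2$.

Moreover $(2a-1)/e^2$ decreases strictly with $z>1$. To see this, write
$a=\sum_{j=0}^{n-2}a_j(z-1)^j$, where $a_0=1/2$ and
$a_{j+1}/a_j=(n-2-j)/(j+3)$. The quotient $(a-1/2)/((z-1)a)$ is the mean
of this decreasing sequence of ratios under the weights $a_j(z-1)^j$. As
$z$ grows these weights shift towards larger $j$, so the mean does not
increase. Thus $(2a-1)/e$ is non-increasing, while $e$ increases strictly.

Combining this with \eqref{eq:sign}, \eqref{eq:single} and
\eqref{eq:atstar}, we find that for $1/2<c\leqslant c_n$ and
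$p_*\leqslant p<1$,
\begin{equation}\label{eq:key}
\mu(p)-1\leqslant f_{1/p}(\delta),
\quad\text{with equality only if }c=c_n\text{ and }p=p_* .
\end{equation}

\step{Step 6. The slope at a fixed point is less than one.}
Let $n\geqslant3$ and $1/2<c\leqslant c_n$. Call the menu
\emph{exceptional} if $c=c_n$, the menu contains $p_*$, and it is an
equilibrium for everyone to fire there. Suppose that $\Phi'(p)\geqslant1$
on one side of a fixed point $p\in(0,1)$, so that $E_0-1\geqslant\delta$
by \eqref{eq:bottom}. We show that $p=p_*$ and the menu is exceptional.

If $p\geqslant p_*$, then \eqref{eq:D} and \eqref{eq:merge} give
$\mu(p)-1\geqslant f_{1/p}(\delta)$. By \eqref{eq:key} there is equality,
with $c=c_n$ and $p=p_*$. Equality in \eqref{eq:merge} means that only one
$w_k$ exceeds $1$. The equilibrium is then pure, and its distance is its
miss probability $p_*$, as claimed.

It remains to exclude $p<p_*$. Let $j$ be the least active level. Then
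$F_{j-1}=p$, $E_{j-1}=E_0$, and $M(p,F_j)=L_j\geqslant v(p)$. The function
$M(s,p_*)-v(s)$ vanishes at $s=p_*$. On $(0,p_*)$ its derivative is
$(n-1)s^{n-2}\bigl(a(p_*/s)-\gamma s\bigr)$, which is positive since
$\gamma<1/2$. So $M(p,p_*)<v(p)$, and therefore $F_j>p_*$.

At level $j$ both terms on the right of \eqref{eq:rec} are non-positive.
Writing $y=F_j/p_*$ and using \eqref{eq:rho}, we get
\[
D_j\geqslant\rho(F_j/p)\,\delta
\geqslant\rho(y)(p_*/p)^\nu\delta
\geqslant f_y\bigl((p_*/p)^\nu\delta\bigr).
\]
Apply \eqref{eq:merge} to $y,w_{j+1},\dots,w_m$, whose product is $z_*$,
and then apply \eqref{eq:key} at $p_*$. This gives
\begin{equation}\label{eq:contra}
\mu(p)-\delta p^{-\nu}\geqslant\mu(p_*)-\delta p_*^{-\nu}.
\end{equation}

However, $\mu(p)-\delta p^{-\nu}$ is strictly increasing on $(0,p_*]$. To
check this, note that $1-c=(n-1)(1-\gamma)/n$ and
\[
n\beta=1-p^{n-1}\bigl(1+(n-1)\gamma(1-p)\bigr)\leqslant1-p^{n-1}.
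\]
By \eqref{eq:mu}, the ratio $|\mu'(p)|/(\nu\delta p^{-\nu-1})$ is
therefore at most
\[
A(p,\gamma)=\frac{3n^2}{2(n-1)(n-2)}\cdot\frac{\gamma}{1-\gamma}
\cdot p^{(2n-1)/3}\cdot\frac{1-p^{n-1}}{(1-\gamma p^n)^2}.
\]
This increases with $\gamma$. It also increases with $p$ as long as
$p^{n-1}\leqslant2/5$, since $p^{(2n-1)/3}(1-p^{n-1})$ peaks at
$p^{n-1}=(2n-1)/(5n-4)$. Here $p\leqslant1/z_n$, where $z_n^{n-1}>5/2$,
and $\gamma\leqslant\gamma_n=z_n(2-z_n)/2<1/2$. So it suffices that
$A_n=A(1/z_n,\gamma_n)$ is less than $1$.

For $n\geqslant7$ the four factors of $A_n$ are at most $2.45$, $1$,
$4^{-2/3}<0.4$ and $1$. The third bound uses $z_n^{n-1}>4$, and the fourth
uses $(1-\gamma p^n)^2\geqslant1-2\gamma p^n\geqslant1-p^{n-1}$. The
remaining four cases are evaluated directly.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$n$   & 3      & 4      & 5      & 6\\
\midrule
$z_n$ & 1.6180 & 1.4757 & 1.3953 & 1.3422\\
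$c_n$ & 0.5393 & 0.5401 & 0.5375 & 0.5346\\
$A_n$ & 0.973  & 0.831  & 0.730  & 0.654\\
\bottomrule
\end{tabular}
\end{center}
Thus $A_n<1$ for all $n\geqslant3$, and \eqref{eq:contra} is impossible.

\step{Step 7. Uniqueness for $n\geqslant3$ and $1/2<c\leqslant c_n$.}
Suppose first that the menu is not exceptional. By Step 6, $\Phi(p)-p$
passes strictly from positive to negative at each of its zeros in $(0,1)$.
Once negative it must stay negative, since otherwise it would approach its
next zero from below. So it has at most one zero in $(0,1)$.

If there is an equilibrium with $p=0$, we must show that there is no such
zero. In this case $x_1=0$ and $r_k\geqslant n$ for $k\geqslant2$. As
$p\to0$ we have $L_k\geqslant n\beta=1-O(p^2)$ for $k\geqslant2$, and so
$F_1=1-O(p^2)$. Hence
\[
nM(p,F_1)\geqslant F_1^{n-1}+pF_1^{n-2}=1+p-O(p^2),
\qquad nL_1=1+O(p^n).
\]
It follows that $\Phi(p)<p$ for all small $p>0$, and therefore on the
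whole of $(0,1)$.

Now suppose that the menu is exceptional, with $x_j=p_*=1/z_n$, and that a
second equilibrium has miss probability $p_1$. By Step 1, $p_1\neq p_*$.
Since $(n/(n-1))^{n-1}<1+n/2$, we have $z_n>n/(n-1)$. So $r_j<n$, and
$p_1\neq0$. By Step 6, $\Phi(p)-p$ changes sign at $p_1$, and a nearby
fixed point survives any small enough change in the distances.

Raise $x_{j+1},\dots,x_m$ slightly, making $L_k(p_*)>1$ for $k>j$. Then
lower $x_j$ by a much smaller amount. Firing at the new $x_j$ is still an
equilibrium: \eqref{eq:cond} holds for $k>j$ by continuity, and for $k<j$
because $x_j^{n-1}<v(x_j)\leqslant L_k(x_j)$. The new menu has two
equilibria. But it does not contain $p_*$, so it is not exceptional. This
contradiction completes the proof of uniqueness.

\step{Step 8. Many equilibria for $c>c_n$.}
Let $n\geqslant2$. By \eqref{eq:sign},
\[
\sigma=\frac{1-\gamma p_*}{z_*-1+\gamma p_*}\in(0,1).
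\]
Put $\xi_1=0$ and $\xi_k=(2\xi_{k-1}+2)/(1-\sigma)$ for
$2\leqslant k\leqslant m$, so that $\xi_k>2\xi_{k-1}$. For small
$\epsilon>0$ take the menu
\[
x_k=\frac{(n-1)p_*^{n-2}}{\beta(p_*)}\,\epsilon\xi_k\quad(k<m),
\qquad x_m=p_*-\frac{\epsilon}{\sigma z_*}.
\]
For a fixed real number $u$, we evaluate $\Phi$ at
$p=p_*-\epsilon(\sigma u+1)/(1-\gamma p_*)$. Let $\ell=v(p)^{1/(n-1)}$.
Then $\ell=p_*+\gamma p_*(p-p_*)+O(\epsilon^2)$, so
\[
p=\ell-\epsilon(\sigma u+1)+O(\epsilon^2),\qquad
L_k(p)^{1/(n-1)}=\ell+\epsilon\xi_k+O(\epsilon^2)\quad(k<m).
\]
The equation $M(F_{m-1},1)=L_m(p)$ at the top level can be written as
\[
M(F_{m-1},1)-M(p,1)=(x_m-p)\,\frac{M(p,1)-cp^{n-1}}{1-x_m}.
\]
To first order this says that $F_{m-1}-p=(x_m-p)(e+1-c)/e$, with $e$ as in
Step 5. At $z_*$ we have $(e+1-c)/e=z_*$. Therefore
\[
F_{m-1}=p+z_*(x_m-p)+O(\epsilon^2)=\ell+\epsilon u+O(\epsilon^2).
\]
At the other levels we use $M(s,t)^{1/(n-1)}=(s+t)/2+O((t-s)^2)$, which
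gives $T(t,L)=\min\{t,\,2L^{1/(n-1)}-t\}+O(\epsilon^2)$. With
$\phi_k(u)=\min\{u,\,2\xi_k-u\}$, we conclude that
\[
\frac{\Phi(p)-p}{\epsilon}\longrightarrow
\psi(u)=\phi_1\circ\dots\circ\phi_{m-1}(u)+\sigma u+1
\qquad\text{as }\epsilon\to0 .
\]
Now $\psi(-1)=-\sigma<0$, and
\begin{align*}
\psi(2\xi_k)&=2\sigma\xi_k+1>0 &&(1\leqslant k<m),\\
\psi(\xi_k)&=2\xi_{k-1}-(1-\sigma)\xi_k+1=-1 &&(2\leqslant k\leqslant m).
\end{align*}
So $\psi$ alternates in sign along the $2m-1$ points
$-1<2\xi_1<\xi_2<2\xi_2<\dots<\xi_m$. For small $\epsilon$ this gives
$2m-2$ fixed points of $\Phi$. The point $u=\xi_m$ corresponds to the
smallest of these values of $p$, and $\Phi(p)<p$ there, so
\eqref{eq:below} gives one more equilibrium. This proves (ii), and with it
the rest of (i).
\end{proof}

For two players the game has rank at most one, after a constant is
subtracted. The reduction in Step 1 is in the same spirit as the
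one-parameter description of equilibria of rank-one games given by
\citet{AGMS}.

\subsection{Special cases}

With three players, $z_3$ is the golden ratio and $c_3=(1+\sqrt5)/6$. For
an example above this threshold, take $c=3/4$ and the menu $\{0,2/3\}$. If
the others take the long shot with probability $q$, then \eqref{eq:payoff}
gives $u_2-u_1=q(10q-9)/81$. So $q=0$, $q=9/10$ and $q=1$ are all
equilibria.

When the consolation prize is nearly as large as the main prize, every
possible support can occur.

\begin{proposition}\label{prop:exp}
Let $n\geqslant2$, $m\geqslant1$ and $1-n^{-2m}\leqslant c<1$. On the menu
$x_k=1-n^{-k}$, $1\leqslant k\leqslant m$, each of the $2^m-1$ non-empty
sets of distances is the support of a symmetric equilibrium.
\end{proposition}

\begin{proof}
Fix a non-empty set $I\subseteq\{1,\dots,m\}$, and let
$\omega\geqslant\omega_0=(1-c)/n$. Put $H_0=1$. For $k\notin I$ let
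$H_k=H_{k-1}$. For $k\in I$ let $H_k\geqslant H_{k-1}$ solve
$M(H_{k-1},H_k)=c+\omega n^k$. This is possible because
\begin{equation}\label{eq:H}
H_k^{n-1}\leqslant c+\omega n^{k+1}
\end{equation}
for every $k$, strictly if $\omega>\omega_0$. Indeed \eqref{eq:H} is clear
for $k=0$, is inherited when $k\notin I$, and follows for $k\in I$ from
$nM(H_{k-1},H_k)\geqslant H_k^{n-1}+n-1$.

The sum $\sum_k(n^k-1)(H_k-H_{k-1})$ is continuous in $\omega$ and tends
to infinity with it. At $\omega_0$ it is less than $1$, since
\eqref{eq:H} gives $H_m-1<(1-c)n^m\leqslant n^{-m}$. Choose
$\omega>\omega_0$ making the sum equal to $1$. Put $p=1/H_m$ and
$q_k=pn^k(H_k-H_{k-1})$. Then $q$ is a probability vector with support
$I$, its miss probability is $p$, and $F_k=pH_k$. By \eqref{eq:payoff} and
\eqref{eq:H}, $u_k\leqslant p^{n-1}(c+\omega)$, with equality for
$k\in I$.
\end{proof}

This construction extends an idea of \citet{vS}. If $n=2$ and $c=1$, the
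payoff from $x_i$ against $x_j$ is $1-x_j$ plus $(1-x_i)(1-x_j)$ times
$1$, $1/2$ or $0$, according as $i>j$, $i=j$ or $i<j$. The first term does
not affect best replies. With geometric hitting probabilities, the second
is his matrix, up to scale and the order of the strategies.
Proposition~\ref{prop:exp} shows that the same multiplicity occurs with
$c<1$ and with any number of players.

Finally we ask whether uniqueness returns when the menu approximates the
whole interval. The \emph{mesh} of a menu is the largest gap in the
sequence $0,x_1,\dots,x_m,1$.

\begin{proposition}\label{prop:fine}
Let $n\geqslant2$ and $1/2<c<1$, and put
\[
\Theta=1+\frac{z_*^{n-1}-1}{1-c}-\frac{(n-1)z_*^{n-1}}{z_*^{n-1}-1}.
\]
If $\Theta<z_*^{2(n-2)/3}$, every menu of sufficiently small mesh has a
unique symmetric equilibrium. If $\Theta>z_*^{2(n-2)/3}$, there are menus
of arbitrarily small mesh with at least three.
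\end{proposition}

\begin{proof}
At $p_*$ we have $1-\gamma p_*^n=np_*^{n-1}(1-\gamma p_*)$ and
$(n-1)(z_*-\gamma)=z_*^n-z_*$. Hence \eqref{eq:mu} gives
$\mu(p_*)-1=\delta\Theta$, and in particular $\Theta>0$.

Consider a sequence of menus and fixed points with $p\to p_*$ and
$\max_k(F_k-F_{k-1})\to0$. Then $\sum(w_k-1)^2\to0$. Near $w=1$, both
$\log\rho(w)-\nu\log w$ and $a(w)+b(w)-1$ are $O((w-1)^2)$. So
\eqref{eq:rec} yields
\begin{equation}\label{eq:fine}
E_0-1=(-1)^J\,\delta\,\Theta z_*^{-\nu}+o(1),
\end{equation}
where $J$ is the number of active levels.

Any sequence of equilibria with mesh tending to zero is of this kind.
First, $p^{n-1}\leqslant L_1=v(p)+o(1)$, so $\limsup p\leqslant p_*$ and
$\beta(p)$ is bounded away from zero. If $q_k>0$ then $L_k\leqslant1$, so
$r_k$ is bounded. Eventually, then, $k<m$, and $r_{k+1}-r_k\to0$ uniformly
in such $k$. By \eqref{eq:cond},
\[
\frac{F_k^{n-1}-F_{k-1}^{n-1}}{n}
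\leqslant F_k^{n-1}-M(F_{k-1},F_k)\leqslant L_{k+1}-L_k\to0 .
\]
Lastly, the least $k$ with $q_k>0$ gives
$v(p)\leqslant M(p,F_k)=p^{n-1}+o(1)$, so $p\to p_*$.

Suppose $\Theta<z_*^\nu$ and the mesh is small enough. Then no equilibrium
has $p=0$. By \eqref{eq:fine} and \eqref{eq:bottom}, both one-sided slopes
of $\Phi$ are less than $1$ at every fixed point in $(0,1)$. Uniqueness
follows as in Step 7.

Suppose instead that $\Theta>z_*^\nu$. Take $J$ large and even, put
$F_k=p_*^{1-k/J}$ for $0\leqslant k\leqslant J$, and define
$r_1,\dots,r_J$ by $L_k(p_*)=M(F_{k-1},F_k)$. Since $v(p_*)=p_*^{n-1}$,
the resulting distances increase and lie in $(0,\bar x)$, where
$\bar x=(1-p_*^{n-1})/(1-cp_*^{n-1})$. The gaps they leave in this
interval tend to zero as $J\to\infty$. Complete the menu with a fine grid
in $(\bar x,1)$. The added levels have $L_k(p_*)>1$, so they are idle.

Now $p_*$ is a fixed point, and $\Phi'(p_*)>1$ by \eqref{eq:fine} and
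\eqref{eq:bottom}. Thus $\Phi(p)<p$ just below $p_*$, and
\eqref{eq:below} gives a second equilibrium. Also $\Phi(p)>p$ just above
$p_*$, while $\Phi(1)<1$ because $L_k(1)=c<1$. This gives a third.
\end{proof}

Both cases occur. For two players $\Theta=1/(z_*-1)>1$, so there are
arbitrarily fine menus with several equilibria whenever $c>1/2$. The same
holds for any fixed $n$ when $c$ is near $1$, since then $z_*\to1$ and
$\Theta\sim1/(z_*-1)$. If instead $c\in(1/2,1)$ is fixed and $n\to\infty$,
then $1-p_*=O((\log n)/n)$. So $\Theta=O(\log n)$ by \eqref{eq:mu}, while
$z_*^\nu$ is of order $n^{2/3}$. With enough players, all sufficiently
fine menus therefore have a unique equilibrium.

\section{Conclusion}

For three or more players, the uniqueness theorem of Alpern and Howard
carries over to all finite menus precisely when $c\leqslant c_n$. For two
players it does so precisely when $c<1/2$. Above the threshold there is no
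bound on the number of symmetric equilibria that holds for all menus, and
near $c=1$ that number can be exponential in the size of the menu. We have
not considered asymmetric equilibria, the largest possible number of
symmetric ones for given $m$ and $c$, or the case of equality in
Proposition~\ref{prop:fine}.

\end{document}
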